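# An Envelope Is Worth Two Ranks: Double-Binary Adapters with Task-Independent Carriers

Claude

*Autonomous unpublished manuscript*

## Abstract

A LoRDBA adapter consists of two sign carriers of inner dimension $R$ and $\ell$ envelopes of row, rank, and column scales. We ask what it can express if the carriers are installed once and only the scales are exchanged between tasks. For random $N\times N$ updates of fixed rank, the answer has two plateaus. When $R=o(N)$, every choice of carriers has the same limiting error as ordinary LoRA of rank $\ell$. At $R=2N-1$, explicit carriers represent every matrix of rank $2\ell$ exactly. Our main theorem shows that improvement then stops: no carriers with $R=o(N^2/\log^4N)$ beat LoRA of rank $2\ell$, even with scales of unlimited magnitude and precision. For fp16 channel scales, the same bound holds for all $R=o(N^2)$. We also show that exact representation of generic rank-$r$ updates takes $\Theta(N^2)$ carriers for every fixed $r>2\ell$. With one envelope, the leading constant lies between $1-2/r$ and $(1-1/r)^2$.

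## 1 Introduction

LoRA adapts a frozen model by adding a low-rank update to each projection [Hu et al., 2022]. LoRDBA [Fujisawa et al., 2026] stores this update as two sign matrices, called carriers, together with $\ell$ envelopes of diagonal scales. It targets devices that keep one base model and swap adapters between tasks.

Two features of LoRDBA suggest that the carriers could stay on the device as well. All envelopes of an adapter already share them. Moreover, the variant QAT Freeze, which trains only the scales, is reported to be about as accurate as full training. However, QAT Freeze takes its carriers from a LoRA trained on the same task, and the accompanying expressivity theorem also reads the signs off the target. This leaves open how much the scales can express on carriers chosen *before* the task is known.

The usual measures of capacity suggest that a moderate carrier rank would suffice. The update can have rank $\ell R$. Its $\ell(2N+R)$ scales outnumber the parameters of a rank-$r$ matrix once $R\ge2rN/\ell$. We show that both measures are misleading, and determine the optimal error in the following ranges.

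| Carrier rank | Best task-independent carriers match |
|---|---|
| $1\le R=o(N)$ | LoRA of rank $\ell$ |
| $2N-1\le R=o(N^2/\log^4N)$ | LoRA of rank $2\ell$ |
| $R\ge N\lceil N/\ell\rceil$ | an unrestricted update |

For exact representation the gap is already large at practical widths. With $N=4096$ and one envelope, $8191$ carriers give every rank-two update. Representing a generic rank-three update needs more than $5.5$ million.

## 2 Preliminaries

**Notation.** We write $\mathrm{Id}$ for the identity, $\mathbf 1$ for the all-ones vector, $e_i$ for a coordinate vector, and $\operatorname{avg}$ for a uniform average. The symbol $o_P(1)$ denotes a quantity that tends to zero in probability as $N\to\infty$.

**LoRDBA with fixed carriers.** Fix $B_1\in\{\pm1\}^{N\times R}$ and $B_2\in\{\pm1\}^{R\times N}$. Let $\mathcal C_\ell(B_1,B_2)$ be the set of matrices

$$
\widehat W=\sum_{t=1}^{\ell}\operatorname{diag}(\alpha^{(t)})\,B_1\operatorname{diag}(\beta^{(t)})\,B_2\operatorname{diag}(\gamma^{(t)})\tag{1}
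$$

with arbitrary real scales. We call $\alpha$ and $\gamma$ the *channel scales*. A *carrier pair* is a column of $B_1$ together with the corresponding row of $B_2$. The error on a target $W$ is

$$
\operatorname{err}(W)=\inf_{\widehat W\in\mathcal C_\ell(B_1,B_2)}N^{-2}\|W-\widehat W\|_F^2 .
$$

**Target model.** Fix $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$ with $\sigma_1\ge\dots\ge\sigma_r\ge0$, and a law $\mu$ with mean $0$ and variance $1$. The target is

$$
W=U\Sigma V^\top,\qquad U,V\in\mathbb R^{N\times r},\tag{2}
$$

where all entries of $U$ and $V$ are independent with law $\mu$. Put $\tau_q=\sum_{t>q}\sigma_t^2$. By the law of large numbers and the Eckart–Young theorem, the best LoRA of rank $q$ has error $\tau_q+o_P(1)$.

For Rademacher $\mu$ and a flat spectrum, (2) is the noiseless case of the factor model of Fujisawa et al. Such a target has error zero with one envelope on its *own* $r$ carrier pairs.

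## 3 Method

Any carriers represent every matrix of rank at most $\ell$: take $\beta^{(t)}=e_1$ and absorb the signs of the first pair into the channel scales. To go further we use the sign basis of $\mathbb R^N$ given by $p_1=\mathbf 1$ and $p_i=\mathbf 1-2e_i$ for $i\ge2$.

### 3.1 Cross Carriers

**Definition 1 (Cross carriers).** The cross carriers are the $2N-1$ pairs $(p_i,\mathbf 1)$ for $1\le i\le N$ and $(\mathbf 1,p_j)$ for $2\le j\le N$.

**Proposition 1 (Two ranks per envelope).** On the cross carriers, $\ell$ envelopes represent every matrix of rank at most $2\ell$.

*Proof.* It suffices to treat $\ell=1$. As $\beta$ varies, $B_1\operatorname{diag}(\beta)B_2$ runs over all matrices with entries $x_i+y_j$.

Write $W_{ij}=a_i\cdot c_j$ with $a_i,c_j\in\mathbb R^2$. After a common rotation, no nonzero $a_i$ or $c_j$ has a zero coordinate. For these vectors,

$$
W_{ij}=a_{i1}\Bigl(\frac{a_{i2}}{a_{i1}}+\frac{c_{j1}}{c_{j2}}\Bigr)c_{j2},
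$$

which has the form (1). Zero vectors receive channel scale zero. ∎

This carrier rank is nearly minimal. For $2\ell\le N$, the rank-$2\ell$ matrices have dimension $2\ell(2N-2\ell)$, while (1) has dimension at most $\ell(2N+R-2)$. Hence $R\ge2N-4\ell+2$ is necessary.

### 3.2 Carriers of Quadratic Rank

**Proposition 2 (Higher ranks).**

1. There are carriers with $R=N\lceil N/\ell\rceil$ on which $\ell$ envelopes represent every matrix.
2. For $3\le r\le N$, there are carriers with $R=(N-\lfloor(N-1)/r\rfloor)^2$ on which one envelope represents $AC^\top$ for almost all $A,C\in\mathbb R^{N\times r}$.

*Proof.* For the first claim, split the rows into $\ell$ groups of size at most $n=\lceil N/\ell\rceil$. Repeat a sign basis of $\mathbb R^n$ across the groups, and pair each resulting vector with every $p_j$. These pairs span all matrices on any one group of rows. Take $\gamma^{(t)}=\mathbf 1$ and let $\alpha^{(t)}$ be the indicator of group $t$.

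For the second claim, choose $\lfloor(N-1)/r\rfloor$ disjoint $r$-element sets $H\subset\{2,\dots,N\}$, and let

$$
E=\Bigl\{x\in\mathbb R^N:\ (r-2)x_1+\sum_{i\in H}x_i=0\ \text{ for every }H\Bigr\}.
$$

A sign vector with $x_1=1$ and exactly one $+1$ in each $H$ lies in $E$. Differences of such vectors span $E\cap\{x_1=0\}$, so $E$ has a sign basis. Use all pairs from this basis as carriers.

For almost every $A$, any $r$ of its rows $a_i$ are linearly independent. The equation $(r-2)a_1+\sum_{i\in H}s_ia_i=0$ then has a solution with every $s_i\ne0$. Thus an invertible row scaling moves all columns of $A$ into $E$. The same holds for $C$, and the product of the scaled factors lies in the span of the carrier pairs. ∎

## 4 Theoretical Analysis

We now show that enlarging the cross carriers does not help until $R$ is nearly quadratic. The proofs are in Appendices B and C.

**Intuition.** Entry $(i,j)$ of the target is $u_i^\top\Sigma v_j$, where $u_i$ and $v_j$ are rows of $U$ and $V$. When $R\ll N^2$, the rank scales can respond to each row and to each column, but they are too few to respond to each entry. We show that the adapter's entry can be replaced, at negligible cost, by

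$$
\alpha_i\cdot z_{ij}+\gamma_j\cdot w_{ij}.
$$

Here $\alpha_i,\gamma_j\in\mathbb R^\ell$ are the channel scales, $z_{ij}$ carries almost no information about $u_i$, and $w_{ij}$ carries almost none about $v_j$. As a kernel in $(u_i,v_j)$, this expression behaves as if it had rank $2\ell$.

**Theorem 1 (Approximation with task-independent carriers).** Fix $\ell$, $\Sigma$, and $\mu$, and let $W$ follow (2). The following hold for every deterministic sequence of carriers of rank $R=R(N)\ge1$.

1. If $R=o(N)$, then $\operatorname{err}(W)=\tau_\ell+o_P(1)$.
2. If $R=o(N^2/\log^4N)$, then
$$\operatorname{err}(W)\ge\tau_{2\ell}-o_P(1).$$
If in addition the carriers include the cross carriers, then $\operatorname{err}(W)=\tau_{2\ell}+o_P(1)$.
3. If the channel scales are restricted to a fixed finite set, such as the fp16 numbers, the lower bound in part 2 holds whenever $R=o(N^2)$.
4. If the column scales are fixed in advance, the lower bounds in parts 2 and 3 improve to $\tau_\ell-o_P(1)$.

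**Theorem 2 (Exact representation).** Let $2\ell<r\le N$. Let $R^\star$ be the least carrier rank for which some $\mathcal C_\ell(B_1,B_2)$ contains $AC^\top$ for a set of pairs $A,C\in\mathbb R^{N\times r}$ of positive Lebesgue measure. Then

$$
\Bigl(1-\frac{2\ell}{r}\Bigr)\frac{N^2}{\ell}-2N\ \le\ R^\star\ \le\ N\Bigl\lceil\frac N\ell\Bigr\rceil .
$$

For $\ell=1$ we also have $R^\star\le(N-\lfloor(N-1)/r\rfloor)^2$.

**Role of the bounds in hot-swapping.** Take a Rademacher target of rank $16$ with a flat spectrum, and one envelope. With its own $16$ carrier pairs, the adapter is exact. With task-independent carriers, even $N^{1.99}$ of them, it misses at least $7/8$ of the squared Frobenius norm in the limit.

The cross carriers attain this bound, but they store $\ell(4N-1)$ scales per task, essentially the $4\ell N$ numbers of a rank-$2\ell$ LoRA. On both plateaus, therefore, task-independent carriers give no storage advantage over floating-point LoRA in this model.

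## 5 Related Work

**Binary matrix factorization.** LoRDBA builds on DBF [Boža and Macko, 2025] and its multi-envelope extension MDBF [Ichikawa et al., 2025]. All three choose their signs from the target. Saab et al. [2026] prove minimax lower bounds for quantized classes with scaling parameters, using covering and volume arguments based on the number of degrees of freedom. In our second plateau the adapter may have far more real parameters than the target, so comparing these numbers gives no obstruction.

**Adapters with frozen bases.** VeRA [Kopiczko et al., 2024], RandLoRA [Albert et al., 2025], and HyperAdapt [Gurung and Campbell, 2026] train diagonal scalings of frozen matrices. The approximation theorem for RandLoRA assumes that each term approximates a block of the target's SVD. The result for HyperAdapt bounds the rank of the update. Neither determines the attainable error.

Our lower bounds do not use that the frozen matrices are binary, or that they are the same in every envelope. They therefore apply to MDBF with task-independent signs. Part 4 of Theorem 1 applies to VeRA and, after transposition, to RandLoRA with a bounded number of terms. Giannou et al. [2023] show that a diagonal of quadratic size between frozen matrices can produce any target. The first part of Proposition 2 is a multi-envelope version of that idea.

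**Proof techniques.** Guessing a small sample of a dense instance goes back to Arora et al. [1999]. Lemma 1 combines a standard identity from online ridge regression [cf. Azoury and Warmuth, 2001] with the leverage averaging of Cohen et al. [2015]. Lemma 2 uses a barycentric spanner [Awerbuch and Kleinberg, 2008]. Controlling real parameters through sign patterns follows Goldberg and Jerrum [1995]. The normal form in Proposition 1 is the classical affine coordinate on the projective line. The new step is Proposition 3, which separates the row and column contributions without bounding any scale.

## 6 Conclusion

On task-independent carriers, an envelope is worth one LoRA rank when $R$ is sublinear, and two ranks from $R=2N-1$ until $R$ is nearly quadratic. The second rank requires trainable channel scales on both sides.

**Limitations.** We treat square projections and Frobenius error. Theorem 1 is asymptotic with $r$ and $\ell$ fixed, and it gives no useful numerical bound at current model widths. It concerns randomly oriented updates, so related tasks may still benefit from shared carriers. We do not determine the error inside the two transition windows, whether the factor $\log^4N$ is needed for real scales, or the exact constant in Theorem 2.

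## Appendix A. Least-Squares and Counting Background

For $K\succeq0$, define the *leverage* $\operatorname{lev}K=\operatorname{tr}K(\mathrm{Id}+K)^{-1}$. It is subadditive, because $\operatorname{tr}K(\mathrm{Id}+K+K')^{-1}\le\operatorname{lev}K$ for $K'\succeq0$.

Consider regression blocks $(X_i,y_i)$ for $i\in[n]$, where each matrix $X_i$ has $d$ columns. Fix a ridge parameter $\lambda>0$. For $I\subset[n]$ and $i\notin I$, put

$$
Q_I=\lambda\,\mathrm{Id}+\sum_{i'\in I}X_{i'}^\top X_{i'},\qquad
\hat\beta_I=Q_I^{-1}\sum_{i'\in I}X_{i'}^\top y_{i'},\qquad
\rho=y_i-X_i\hat\beta_I,
$$

and define the *increment*

$$
\Delta=\min_\delta\bigl\{\delta^\top Q_I\delta+\|\rho-X_i\delta\|^2\bigr\}
=\rho^\top(\mathrm{Id}+X_iQ_I^{-1}X_i^\top)^{-1}\rho.\tag{3}
$$

For $k\le n$, a *$k$-sample* $(I,i)$ is drawn in three steps. The size of $I$ is uniform on $\{0,\dots,k-1\}$, the set $I$ is uniform among sets of that size, and $i$ is uniform outside $I$.

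**Lemma 1 (Sampled increments).** For a $k$-sample and every $\beta\in\mathbb R^d$,

$$
\mathbb E\Delta\le\frac{\lambda\|\beta\|^2}{k}+\operatorname*{avg}_{i\in[n]}\|y_i-X_i\beta\|^2,
\qquad
\mathbb E\bigl[\operatorname{lev}(X_iQ_I^{-1}X_i^\top)\,\big|\,|I|\bigr]\le\frac d{|I|+1}.
$$

*Proof.* Let $F(I)=\min_b\{\lambda\|b\|^2+\sum_{i\in I}\|y_i-X_ib\|^2\}$. Completing the square gives $\Delta=F(I\cup\{i\})-F(I)$. Along a random ordering of $[n]$, the first $k$ increments sum to $F$ of a uniform $k$-set. Bounding that minimum by its value at $\beta$ proves the first claim.

Put $S=I\cup\{i\}$. By Woodbury's identity the leverage equals $\operatorname{tr}X_iQ_S^{-1}X_i^\top$. These traces sum to at most $d$ over $i\in S$, and given $S$ the index $i$ is uniform in $S$. ∎

**Lemma 2 (Common test vectors).** Let $S$ be a finite set and $\kappa>0$. Let $K(c)=Z(c)Z(c)^\top$, where $Z(c)\in\mathbb R^{S\times d}$ is linear in $c\in\mathbb R^\ell$. Put $\mathcal A=\{c:\operatorname{lev}K(c)\le\kappa|S|\}$.

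There are numbers $h_i\in[0,1]$ with $\sum_{i\in S}h_i\le\ell^2\kappa|S|$ such that each $i\in S$ has a vector $g\in\mathbb R^S$ satisfying

$$
g_i=1-h_i,\qquad \sum_{i'\ne i}g_{i'}^2+g^\top K(c)g\le h_i\quad\text{for all }c\in\mathcal A.\tag{4}
$$

*Proof.* First replace $\mathcal A$ by its intersection with a closed ball about the origin. From this compact set, choose a basis $c^1,\dots,c^q$ of its span with maximal volume. By Cramer's rule, every element of the set has coefficients in $[-1,1]$ in this basis. Cauchy–Schwarz then gives

$$
K(c)\preceq\bar K:=\ell\sum_{s=1}^qK(c^s),
$$

and subadditivity gives $\operatorname{lev}\bar K\le\ell^2\kappa|S|$.

Set $g=(\mathrm{Id}+\bar K)^{-1}e_i$ and $h_i=1-g_i$. Then $\sum_ih_i=\operatorname{lev}\bar K$ and $g^\top(\mathrm{Id}+\bar K)g=1-h_i$. Subtracting $g_i^2$ leaves $h_i(1-h_i)\le h_i$, which proves (4) on the ball.

Since $\|g\|\le1$, we may let the radius tend to infinity along a subsequence on which all the vectors $g$ converge. The limits satisfy (4) on all of $\mathcal A$. ∎

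We use two classical facts, both presented in Basu et al. [2006].

**(F1)** [Pollack and Roy, 1993] The sign conditions of $s\ge p$ real polynomials of degree at most $D$ on $\mathbb R^p$ have at most $(CsD/p)^p$ connected components in total, for an absolute constant $C$.

**(F2)** [Collins, 1975] Given $s$ polynomials of degree at most $D$ in $(x,y)\in\mathbb R^p\times\mathbb R$, there are $O(s^2D^3)$ polynomials in $x$ of degree $O(D^2)$ with the following property. Over any connected semialgebraic set on which they have constant signs, the cylinder splits into finitely many graphs of continuous semialgebraic functions and the bands they delimit. The original polynomials have constant signs on each piece. The constants do not depend on $p$.

**Lemma 3 (Counting behaviours).** Consider a family of first-order formulas over the reals, of any length, with free variable $x\in\mathbb R^p$ and quantifier depth at most a constant $q$. Suppose that, up to renaming bound variables, they use $N^{O(1)}$ polynomials in total, each of degree $N^{O(1)}$. Then the family has at most $N^{O(p)}$ distinct truth assignments as $x$ varies.

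*Proof.* Rename each variable bound at depth $t$ as $y_t$. This multiplies the number of polynomials by at most $q^q$. Apply (F2) to eliminate $y_q,\dots,y_1$ in turn. The result is a family of $N^{O(1)}$ polynomials in $x$ of degree $N^{O(1)}$.

By (F1), its sign conditions have $N^{O(p)}$ connected components. Over each component, (F2) gives a cylindrical decomposition on whose cells all atomic formulas are constant. Working outward from the innermost quantifier, every formula is constant on the component. ∎

## Appendix B. Approximation Error: Proof of Theorem 1

The upper bounds follow from Section 3 and the Eckart–Young theorem. We prove the lower bounds for the larger class

$$
\widehat W_{ij}=\alpha_i^\top\Lambda_{ij}(\beta)\,\gamma_j,\qquad \alpha_i,\gamma_j\in\mathbb R^\ell,\quad\beta\in\mathbb R^d,\tag{5}
$$

where the $\Lambda_{ij}:\mathbb R^d\to\mathbb R^{\ell\times\ell}$ are arbitrary fixed linear maps. Equation (1) is a case of (5) with $d=\ell R$ and diagonal $\Lambda_{ij}$.

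### B.1 Reductions

**Finite support.** Let $\xi\sim\mu$. For any $\varepsilon_0>0$ there is a finitely valued function of $\xi$ with mean $0$ and variance $1$ whose $L^2$ distance from $\xi$ is at most $\varepsilon_0$. Applying it to all entries of $U$ and $V$ changes $W/N$ by $O(\varepsilon_0)$ in Frobenius norm, with probability tending to one. Since $\sqrt{\operatorname{err}}$ is a normalized distance to a set, it also changes by $O(\varepsilon_0)$.

We may therefore assume that the rows $u_i,v_j$ take values in a fixed finite set $\mathcal U\subset\mathbb R^r$. Below, $u$ and $v$ denote independent copies of a row when they appear under an expectation.

**A bounded loss.** Fix $\varepsilon>0$. Let $\pi$ be the smallest probability of a point of $\mathcal U$, and put

$$
T=(1+\tau_0)/\pi^2,\qquad \psi(x)=\min\{T,\ \varepsilon\lfloor x^2/\varepsilon\rfloor\}.
$$

Thus $\psi(x)\le x^2$, and $\psi$ takes finitely many values. For every matrix $\Phi$ of rank at most $q$ indexed by $\mathcal U\times\mathcal U$,

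$$
\mathbb E_{u,v}\,\psi\bigl(u^\top\Sigma v-\Phi(u,v)\bigr)\ge\tau_q-\varepsilon.\tag{6}
$$

Indeed, if $\psi$ equals $T$ at some pair, that pair alone contributes more than $\tau_q$. Otherwise $\psi(x)\ge x^2-\varepsilon$ at every pair. The coordinates of $u$ are orthonormal in $L^2$, so the kernel $u^\top\Sigma v$ has singular values $\sigma_t$, and Eckart–Young gives (6).

Implied constants below may depend on $\ell,\Sigma,\mu,\varepsilon$.

**Column blocks.** We will choose integers $k=o(m)$ and $m=o(N)$ such that

$$
\eta:=(d/k^2)^{1/6}\to0 .
$$

Assume $N$ is large enough that $\eta\le1$. Fix a partition of the columns into blocks of size between $m$ and $2m$. For an adapter and a block $J$, let $e_J$ be the mean squared error on $[N]\times J$. The overall error is at least $\min_Je_J$, so it suffices to bound every $e_J$ from below.

### B.2 Two predictors

Fix a block $J$, sets $I\subset[N]$ and $J_0\subset J$ of size less than $k$, and a row $i\notin I$. Fix also $\lambda>0$ and scales $\alpha_I,\gamma_J$. Let $u\in\mathcal U$ and $a\in\mathbb R^\ell$ be trial values for $u_i$ and $\alpha_i$.

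**The row predictor.** Define

$$
X_i(a)\beta=\bigl(a^\top\Lambda_{ij}(\beta)\gamma_j\bigr)_{j\in J},\qquad y(u)=(u^\top\Sigma v_j)_{j\in J}.
$$

Use the blocks $(X_{i'}(\alpha_{i'}),y(u_{i'}))$ for $i'\in I$ and the new block $(X_i(a),y(u))$. Let $\delta$ be the minimizer in (3), and set

$$
z_{ij}=\Lambda_{ij}(\hat\beta_I)\gamma_j\in\mathbb R^\ell,\qquad f=X_i(a)\delta\in\mathbb R^J.
$$

The vector $z_{ij}$ does not depend on $(u,a)$. Equation (3) becomes

$$
\Delta=\delta^\top Q_I\delta+\sum_{j\in J}\bigl(u^\top\Sigma v_j-a\cdot z_{ij}-f_j\bigr)^2.\tag{7}
$$

**The column predictor.** We next predict $f_j$ from $f_{J_0}$ by a linear function of $\gamma_j$. Put $S=I\cup\{i\}$ and give row $i$ the scale $a$. For $c\in\mathbb R^\ell$, define

$$
Y_j(c)\beta=\bigl(\alpha_{i'}^\top\Lambda_{i'j}(\beta)\,c\bigr)_{i'\in S}.
$$

Let $D$ be the diagonal matrix on $\mathbb R^S$ with entry $1/\eta$ at $i$ and $1$ elsewhere.

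Consider two regressions on the columns $j'\in J_0$, both with ridge parameter $\lambda'=\lambda k/|J|$.

- The *plain* regression has design matrices $Y_{j'}(\gamma_{j'})$. Call its regularized Gram matrix $P$.
- The *weighted* regression has blocks $(DY_{j'}(\gamma_{j'}),\,f_{j'}De_i)$. Call its regularized Gram matrix $\widetilde P$ and its solution $\hat\delta$.

Note that $\widetilde P\succeq P$. For $j\in J\setminus J_0$, $c\in\mathbb R^\ell$, and $\varphi\in\mathbb R$, put

$$
K_j(c)=Y_j(c)P^{-1}Y_j(c)^\top,\qquad \rho'=D\bigl(\varphi e_i-Y_j(c)\hat\delta\bigr),
$$

$$
\Delta_j'(c,\varphi)=\rho'^\top\bigl(\mathrm{Id}+DY_j(c)\widetilde P^{-1}Y_j(c)^\top D\bigr)^{-1}\rho'.
$$

Call $c$ *light* if $\operatorname{lev}K_j(c)\le\eta^3|S|$. Call $w\in\mathbb R^\ell$ *valid* if

$$
(\varphi-c\cdot w)^2\le2\eta^2\Delta_j'(c,\varphi)\quad\text{for all light }c\text{ and all }\varphi\in\mathbb R.\tag{8}
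$$

The valid vectors form a closed convex set. Let $w_{ij}(u,a)$ be its element of least norm, or $0$ if the set is empty.

For fixed indices $(J,I,J_0,i,j)$, this vector is a function of

$$
\alpha_I,\quad a,\quad \gamma_{J_0},\quad f_{J_0},\quad\lambda\tag{9}
$$

alone. The list (9) consists of $O(k)$ real numbers and is the same for every $j$.

### B.3 Separating rows from columns

**Proposition 3 (Decoupling).** Fix a target, an adapter (5), a block $J$, and $\lambda>0$ with $\lambda\|\beta\|^2\le\eta$. There are sets $I,J_0$ of size less than $k$ such that

$$
\operatorname*{avg}_{i\notin I,\ j\in J\setminus J_0}\psi\bigl(W_{ij}-\alpha_i\cdot z_{ij}-\gamma_j\cdot w_{ij}(u_i,\alpha_i)\bigr)
\le(1+\sqrt2\eta)^2(e_J+\eta)+(3+4\ell^2)T\eta.\tag{10}
$$

*Proof.* Draw independent $k$-samples $(I,i)$ from $[N]$ and $(J_0,j)$ from $J$. Use the true values $(u,a)=(u_i,\alpha_i)$.

*Step 1: the two increments.* Lemma 1 gives $\mathbb E\Delta\le|J|(e_J+\eta)$. Given $(I,i)$, the column $j$ is uniform in $J$. Hence (7) implies

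$$
\mathbb E\,(W_{ij}-\alpha_i\cdot z_{ij}-f_j)^2\le e_J+\eta.\tag{11}
$$

Now condition on $(I,i)$, and apply Lemma 1 to the weighted column blocks with comparison vector $\delta$. This vector fits row $i$ exactly, by the definition of $f$. Its total squared residual on the other rows is $\sum_{i'\in I}\|X_{i'}(\alpha_{i'})\delta\|^2$. By the choice of $\lambda'$, the conditional mean of $\Delta_j'(\gamma_j,f_j)$ is at most $\delta^\top Q_I\delta/|J|\le\Delta/|J|$. Therefore

$$
\mathbb E\,\Delta_j'(\gamma_j,f_j)\le e_J+\eta.\tag{12}
$$

*Step 2: $\gamma_j$ is usually light.* Except with probability $2\eta$, both $|S|$ and $|J_0|+1$ exceed $\eta k$. Given such sizes, Lemma 1 for the plain regression and Markov's inequality show that $\gamma_j$ fails to be light with probability at most

$$
\frac{d}{(\eta k)\,\eta^3\,(\eta k)}=\eta.
$$

*Step 3: a valid vector usually exists.* Apply Lemma 2 to $K_j$ with $\kappa=\eta^3$. The map $K_j$ depends on $S$, but not on which element of $S$ is the new row. We can therefore fix the output of Lemma 2 before $i$ is chosen uniformly from $S$. By Markov's inequality, $h:=h_i\le\eta^2/4$ except with probability $4\ell^2\eta$.

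Suppose $h\le\eta^2/4$, and let $g$ satisfy (4). Since $Y_j(c)$ is linear in $c$, there is a vector $w$ with

$$
c\cdot w=\frac{g^\top Y_j(c)\hat\delta}{1-h}\quad\text{for all }c.\tag{13}
$$

Put $b=D^{-1}g/(\eta(1-h))$. Then $b_i=1$ and $b\cdot\rho'=(\varphi-c\cdot w)/\eta$. For light $c$, the inequalities $\widetilde P\succeq P$ and (4) give

$$
b^\top\bigl(\mathrm{Id}+DY_j(c)\widetilde P^{-1}Y_j(c)^\top D\bigr)b
\le1+\frac{\sum_{i'\ne i}g_{i'}^2+g^\top K_j(c)g}{\eta^2(1-h)^2}
\le1+\frac49.
$$

Cauchy–Schwarz yields $(b\cdot\rho')^2\le2\Delta_j'(c,\varphi)$, so $w$ is valid.

*Step 4: combination.* Outside an event of probability $(3+4\ell^2)\eta$, the scale $\gamma_j$ is light and $w_{ij}$ is valid. There (8) gives

$$
(f_j-\gamma_j\cdot w_{ij})^2\le2\eta^2\Delta_j'(\gamma_j,f_j).
$$

Outside the exceptional event, combine (11) and (12) by Minkowski's inequality. On the exceptional event, use $\psi\le T$. This proves (10) in expectation over $(I,J_0)$, and hence for some choice of these sets. ∎

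### B.4 Real scales: proof of part 2

Let $d=o(N^2/\log^4N)$. Choose $\omega\to\infty$ so slowly that $d\,\omega^4\log^4N=o(N^2)$, and set

$$
m=\Bigl\lceil\frac N{\omega\log N}\Bigr\rceil,\qquad k=\Bigl\lceil\frac m{\omega\log N}\Bigr\rceil.
$$

Then $\eta\to0$, $m\log N=o(N)$, and $k\log N=o(m)$.

The scales are chosen after the target is seen. We handle this dependence with one union bound for the rows and one for the columns.

*Step 1: rows.* Condition on $V$. A *row seed* consists of the discrete data $(J,I,J_0,(u_{i'})_{i'\in I})$ and the $O(m)$ real numbers $x=(\alpha_I,\gamma_J,\lambda)$. For $i\notin I$ and $u\in\mathcal U$, it defines

$$
G(i,u)=\min_{a\in\mathbb R^\ell}\ \operatorname*{avg}_{j\in J\setminus J_0}\psi\bigl(u^\top\Sigma v_j-a\cdot z_{ij}-\gamma_j\cdot w_{ij}(u,a)\bigr).
$$

The minimum is attained because $\psi$ takes finitely many values.

We claim that only $\exp(O(m\log N))$ functions $G$ arise. The discrete data have $N^{O(k)}$ possible values, so fix them. The quantities $z_{ij}$, $f$, $\hat\delta$, $\operatorname{lev}K_j(c)$, and $\Delta_j'(c,\varphi)$ involve a bounded number of nested inversions of matrices of size at most $N^2$. By Cramer's rule they are rational functions of $(x,a,c,\varphi)$ of degree $N^{O(1)}$, with positive denominators when $\lambda>0$.

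Validity is thus a formula with $\ell+1$ quantifiers, and the statement $w=w_{ij}(u,a)$ has quantifier depth $O(\ell)$. The same is true of the statement that the $j$th term of the average takes a given value. A bound on the average is a Boolean combination of these statements, and the minimum over $a$ adds $\ell$ quantifiers. Over all $i,j,u$, these formulas use $N^{O(1)}$ polynomials. Lemma 3 proves the claim.

For each such function, the variables $G(i,u_i)$ with $i\notin I$ are independent and lie in $[0,T]$. Hoeffding's inequality gives

$$
\operatorname*{avg}_{i\notin I}G(i,u_i)\ge\operatorname*{avg}_{i\notin I}\mathbb E_uG(i,u)-\varepsilon\tag{14}
$$

except with probability $e^{-\Omega(N)}$. Since $m\log N=o(N)$, with probability tending to one (14) holds for all row seeds at once.

*Step 2: columns.* We no longer condition on $V$. A *column seed* consists of $(J,I,J_0,i)$, the real numbers $(\alpha_I,\gamma_{J_0},\lambda)$, and arbitrary vectors $a(u)$ and $f_{J_0}(u)$ for each $u\in\mathcal U$. It has $O(k)$ real coordinates. By (9), it determines a vector $w_j(u)$ for every $j\in J\setminus J_0$, without reference to $V$. Put

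$$
G'(j,v)=\min_{z,c\in\mathbb R^\ell}\mathbb E_u\,\psi\bigl(u^\top\Sigma v-a(u)\cdot z-c\cdot w_j(u)\bigr).\tag{15}
$$

The expectation is a finite sum, so the argument of Step 1 shows that only $\exp(O(k\log N))$ functions $G'$ arise.

For fixed $j$, let $z(v)$ and $c(v)$ be minimizers in (15). The kernel $a(u)\cdot z(v)+c(v)\cdot w_j(u)$ has rank at most $2\ell$. Hence (6) gives $\mathbb E_vG'(j,v)\ge\tau_{2\ell}-\varepsilon$. By Hoeffding's inequality,

$$
\operatorname*{avg}_{j\in J\setminus J_0}G'(j,v_j)\ge\tau_{2\ell}-2\varepsilon\tag{16}
$$

except with probability $e^{-\Omega(m)}$. Since $k\log N=o(m)$, with probability tending to one (16) holds for all column seeds at once.

*Step 3: conclusion.* Suppose (14) and (16) hold for all seeds. Take any adapter and any block $J$, and choose $\lambda,I,J_0$ as in Proposition 3. These data form a row seed, and the left side of (10) is at least $\operatorname{avg}_iG(i,u_i)$. By (14), it is at least $\mathbb E_uG(i_0,u)-\varepsilon$ for some row $i_0\notin I$.

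For each $u$, let $a(u)$ attain the minimum in $G(i_0,u)$, and let $f(u)$ be the corresponding vector from Section B.2. These choices form a column seed with $w_j(u)=w_{i_0j}(u,a(u))$. Neither $z_{i_0j}$ nor $\gamma_j$ depends on $u$, so they are allowed choices of $z$ and $c$ in (15). Therefore

$$
\mathbb E_uG(i_0,u)\ge\operatorname*{avg}_{j\in J\setminus J_0}G'(j,v_j)\ge\tau_{2\ell}-2\varepsilon.
$$

Now (10) gives $e_J\ge\tau_{2\ell}-3\varepsilon-o(1)$, uniformly over adapters and blocks. Since $\varepsilon$ was arbitrary, part 2 follows. ∎

### B.5 Finite scale formats: proof of part 3

Let $d=o(N^2)$. Choose $\omega\to\infty$ with $d\,\omega^4=o(N^2)$, and take $m=\lceil N/\omega\rceil$ and $k=\lceil m/\omega\rceil$. Then $\eta\to0$ and $k\log(eN/k)=o(m)$.

For each $N$ there are finitely many tuples $(U,V,\alpha,\gamma)$. Fix an optimal $\beta$ for each tuple, and a single deterministic $\lambda$ with $\lambda\|\beta\|^2\le\eta$ for all of them. Restrict the trial scales $a$ to the finite format.

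Fix one output of Lemma 2 for each map $K_j$. Define $w_{ij}$ by (13) when $h\le\eta^2/4$, and as $0$ otherwise. The proof of Proposition 3 applies unchanged, because it only needs $w_{ij}$ to be valid when $h\le\eta^2/4$.

Row seeds are now entirely discrete. Their number is

$$
\exp\bigl(O(m+k\log(eN/k))\bigr)=e^{o(N)}.
$$

The discrete part of a column seed has $\exp(O(k\log(eN/k)))$ possible values. Its only real coordinates are the $O(k)$ numbers $f_{J_0}(u)$, and by (13) each $w_j(u)$ is linear in them.

Regard the right side of (15) as a function of $(w_j(u))_{u\in\mathcal U}$. By Tarski–Seidenberg its level sets are semialgebraic, and they come from a finite list that does not depend on $N$. So $G'$ is determined by the signs of $O(m)$ polynomials of bounded degree in $O(k)$ variables. By (F1), there are $\exp(O(k\log(eN/k)))=e^{o(m)}$ functions $G'$ in total.

Both union bounds of Section B.4 therefore hold, and its Step 3 completes the proof. ∎

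### B.6 One-sided scales and small carrier rank: proof of parts 4 and 1

*Part 4.* When $\gamma$ is fixed in advance, set $c=\gamma_j$ in (15) and minimize over $z$ only. The term $\gamma_j\cdot w_j(u)$ does not depend on $v$. Centering in $v$ removes this term, leaves $u^\top\Sigma v$ unchanged, and does not increase the mean squared error. The remaining kernel has rank at most $\ell$.

The proof of (6) now gives $\mathbb E_vG'(j,v)\ge\tau_\ell-\varepsilon$. The rest of the argument is unchanged.

*Part 1.* Let $d=o(N)$ and use column blocks with $m=\lceil\sqrt N\rceil$. By Hoeffding's inequality, $V_J^\top V_J/|J|\to\mathrm{Id}$ in probability, uniformly over blocks. Condition on $V$.

On $J$, row $i$ of the adapter lies in the row space $Z_i$ of the $\ell\times|J|$ matrix with columns $\Lambda_{ij}(\beta)\gamma_j$. Let $G(i,u)$ be $\operatorname{dist}(V_J\Sigma u,Z_i)^2/|J|$, rounded down to a multiple of $\varepsilon$. This function is bounded, and $e_J\ge\operatorname{avg}_iG(i,u_i)$.

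A squared distance to $Z_i$ is a ratio of Gram determinants, formed from a maximal independent subset of the $\ell$ spanning rows. Thus $G$ is determined by the signs of $O(N)$ polynomials of bounded degree in the $p=d+\ell|J|=o(N)$ variables $(\beta,\gamma_J)$. By (F1), only $(O(N/p))^p=e^{o(N)}$ functions $G$ arise for each block.

Let $\Pi_i$ be the orthogonal projection onto $Z_i$. By Eckart–Young,

$$
\mathbb E_uG(i,u)\ge\frac{\|(\mathrm{Id}-\Pi_i)V_J\Sigma\|_F^2}{|J|}-\varepsilon\ge\tau_\ell-\varepsilon-o_P(1).
$$

Hoeffding's inequality and a union bound give $e_J\ge\tau_\ell-2\varepsilon-o_P(1)$ for all adapters and blocks. ∎

## Appendix C. Exact Representation: Proof of Theorem 2

The upper bounds are Proposition 2. For the lower bound we use the theorem of Flanders [1962]: a linear space of real $N\times N$ matrices, all of rank at most $s$, has dimension at most $sN$.

*Step 1: fixing the channel scales.* For fixed $(\alpha,\gamma)\in\mathbb R^{2\ell N}$, the matrices (1) form a linear space $\mathcal L(\alpha,\gamma)$ of dimension at most $\ell R$. By hypothesis, the semialgebraic set

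$$
\{(A,C,\alpha,\gamma):AC^\top\in\mathcal L(\alpha,\gamma)\}
$$

has dimension at least $2rN$. Some fibre over $(\alpha,\gamma)$ therefore has dimension at least $2rN-2\ell N$.

Fix this $(\alpha,\gamma)$ and write $\mathcal L=\mathcal L(\alpha,\gamma)$. The fibre contains a smooth manifold $\mathcal M$ of codimension at most $2\ell N$ in the space of pairs $(A,C)$. Choose $x\in\mathcal M$, and let $\mathcal T$ be the tangent space at $x$.

*Step 2: quadratic forms that vanish on $\mathcal T$.* For $Z\in\mathcal L^\perp$, the form $q_Z(A,C)=\operatorname{tr}(A^\top ZC)$ vanishes on $\mathcal M$. Hence the linear map $Z\mapsto\nabla q_Z(x)$ takes values in $\mathcal T^\perp$. Its kernel $\mathcal Z$ satisfies

$$
\dim\mathcal Z\ge N^2-\ell R-2\ell N.
$$

Let $Z\in\mathcal Z$, and differentiate $q_Z$ twice along a curve in $\mathcal M$ through $x$. This gives $2q_Z(\dot x)+\nabla q_Z(x)\cdot\ddot x=0$. The second term is zero, so $q_Z$ vanishes on $\mathcal T$.

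*Step 3: bounding the ranks.* Let $Z=XSY^\top$ be a compact SVD of $Z\in\mathcal Z$. The form $q_Z$ is positive definite on the space of pairs $(XH,YH)$ with $H\in\mathbb R^{\operatorname{rank}Z\times r}$. This space meets $\mathcal T$ only at zero, so $r\operatorname{rank}Z\le2\ell N$.

Flanders' theorem now gives $\dim\mathcal Z\le2\ell N^2/r$. Comparing the two bounds on $\dim\mathcal Z$ yields

$$
\ell R\ge\Bigl(1-\frac{2\ell}r\Bigr)N^2-2\ell N,
$$

as claimed. ∎
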